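# Private Continual Monitoring of Distributed Heavy Hitters with One Table of Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ data sources that each receive one item per time step, and an untrusted aggregator that tracks item frequencies over the last $W$ steps. Chan, Li, Shi and Xu showed that, for large enough $W$, error $\lambda kW$ is achievable with high probability under event-level $\epsilon$-differential privacy, using little memory and communication. We give a short, self-contained proof of their theorem in the same real-arithmetic model. Each source keeps one Misra–Gries table and uses the exponential mechanism to choose the items it reports. The proof also removes a factor $\log^2\frac1\lambda$ from both the memory and the required window size, and a factor $\log W$ from the communication.

## 1 Introduction

Suppose that $k$ pharmacies want a health agency to know, at all times, which drugs have recently been in high demand. The agency should learn almost nothing about any single prescription. Each pharmacy can store only a small summary of its stream, and should contact the agency rarely.

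Chan, Li, Shi and Xu [7, Theorem 1] proved that these requirements can be met together when the window of recent items is long enough. Their proof has four ingredients:

- a sensitivity bound for the Misra–Gries algorithm, proved by a case analysis over four structural states;
- a dyadic hierarchy of noisy sketches, following Arasu and Manku [2];
- a lazy update rule, whose communication cost is bounded by reference to the characteristic-set argument of [6];
- a sampler for the largest order statistics of the noise.

We prove the theorem without these ingredients.

### 1.1 Results and Contributions

**A Single Table.** Each source turns its stream into a much shorter one, in which a reported item stands for $B=\Theta(\lambda W)$ occurrences. The source keeps a Misra–Gries table of occurrences not yet reported. Periodically it selects a large counter privately, sends the name of that item, and subtracts $B$ from the counter. The aggregator counts the names received in the last $W$ steps and multiplies by $B$.

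**A Short Analysis.** No counter value is released, so we need no bound on the $\ell_1$-sensitivity of the table. It suffices that tables on adjacent streams stay close in each coordinate. This holds because the $m$-th largest entry of a vector is monotone in the vector. Accuracy follows by accounting for where each occurrence goes, and communication is limited by a fixed quota. The proof invokes no outside result.

**Guarantees.** Theorem 1 gives pure $\epsilon$-differential privacy. With probability at least $1-\delta$, it also gives error at most $\lambda kW$ for all $n$ items throughout any given period of $L$ steps after the first window, provided $W$ is as large as the table below requires. Write $\Lambda:=\log(\frac{L+W}{\lambda W}\cdot\frac{kn}{\delta})$. Constant factors are omitted, and costs are measured in the model of Section 2.1.

| | [7, Theorem 1] | Theorem 1 below |
|---|---|---|
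| Required window size | $\frac{\Lambda}{\lambda^2\epsilon}\log^2\frac1\lambda$ | $\frac{\Lambda}{\lambda^2\epsilon}$ |
| Words of memory per source | $\frac1\lambda\log^2\frac1\lambda$ | $\frac1\lambda$ |
| Operations per step, worst case | $\frac1\lambda\log\frac1\lambda$ | $\frac1\lambda\log\frac1\lambda$ |
| Random samples per step | $\frac1\lambda\log\frac1\lambda$ | $\frac1\lambda$ |
| Words sent during the period | $\frac k\lambda\lceil\frac LW\rceil\log W$, with probability $1-\delta$ | $\frac k\lambda\lceil\frac LW\rceil$, always |

The cryptographic extension in [7, Section 4] is a separate result, which we do not revisit.

### 1.2 Related Work

The components of our protocol are known. Our contribution is their combination and the resulting proof.

**Streaming Algorithms for Heavy Hitters.** The table is due to Misra and Gries [15]. We write its decrement step as subtraction of the $m$-th largest counter, as in the merge operation of Agarwal *et al.* [1]. Lee and Ting [13] handle sliding windows by keeping one marker for each fixed number of occurrences. The closest non-private algorithm is that of Ben-Basat *et al.* [3], which restarts its table every $W$ steps and queues an item whenever its counter passes a multiple of a block size. Our protocol can be viewed as a private version of theirs, with the queue held by the aggregator.

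**Private Selection.** The exponential mechanism is due to McSherry and Talwar [14]. Durfee and Rogers [8] apply it repeatedly with a stop symbol, and analyze privacy through the range of the privacy loss. We use both ideas. Limiting the number of reports to limit the privacy loss is familiar from the sparse vector technique [9]. In the continual setting, that technique has been applied to top-$k$ release [5] and to monotone scalar statistics [10].

**Private Heavy Hitters.** The closest later work is that of Lebeda and Tětek [12]. They release a Misra–Gries sketch with noise independent of its size, and note that it can replace the sketch in [7]. That replacement leaves the hierarchy and the lazy updates in place. The inductions in [7] and [12] already imply that ordinary Misra–Gries counters on adjacent streams differ by $O(1)$, and the journal version of [12] also treats merged sketches. Our Claim 1 is a form of this stability that survives the subtractions caused by reporting.

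Huang *et al.* [11] use noisy count sketches on dyadic blocks and obtain a better dependence on $k$. Their memory grows with the logarithm of the inverse failure probability, whereas the bound in [7] depends only on $\lambda$. Blocki *et al.* [4] treat $L_1$ and $L_2$ heavy hitters in a single sliding window. The methods of [11, 12] can handle shorter windows than ours: our requirement on $W$ remains quadratic in $1/\lambda$, as in [7].

## 2 Preliminaries

### 2.1 Notations and Conventions

The universe $\mathcal U$ has $n$ items, and $[m]:=\{1,\dots,m\}$. We write $u^+:=\max\{u,0\}$. For vectors in $\mathbb R^{\mathcal U}$, positive parts, inequalities and addition of scalars are coordinatewise. Logarithms in asymptotic bounds are taken to be at least 1.

We use the computational model of [7, Section 2.1 and Appendix D]. An item or a number occupies $O(1)$ words. Real arithmetic, exponentiation and drawing a uniform real from $[0,1]$ each take $O(1)$ operations.

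### 2.2 Problem Setup

Source $i\in[k]$ receives a stream $\sigma^{(i)}\in\mathcal U^{\mathbb N}$, one item per time step. Messages travel only from the sources to the aggregator. For $t\ge W$, the multiset $\mathcal W_t$ consists of the $kW$ items arriving at all sources during $[t-W+1,t]$. The multiplicity of $x$ in it is $\mathsf{count}_x(\mathcal W_t)$.

### 2.3 Defining Privacy

Two streams are *adjacent* if they differ in exactly one position. The *transcript* $\Pi(\sigma)$ of a source lists its messages together with the times at which they are sent.

**Definition 1 (Differential Privacy).** A protocol $\Pi$ is $\epsilon$-*differentially private* if $\Pr[\Pi(\sigma)\in\mathcal O]\le e^\epsilon\Pr[\Pi(\sigma')\in\mathcal O]$ for all adjacent $\sigma,\sigma'$ and all measurable sets $\mathcal O$ of transcripts.

### 2.4 Defining Utility

**Definition 2 (Approximate Count).** An estimate $\mathcal A(t,x)$ is a $\lambda$-*approximate count* if $|\mathcal A(t,x)-\mathsf{count}_x(\mathcal W_t)|\le\lambda kW$.

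Such counts identify the heavy hitters. The set of items with estimate at least $(\theta-\lambda)kW$ contains every item of count at least $\theta kW$, and no item of count below $(\theta-2\lambda)kW$.

## 3 Achieving Differential Privacy

### 3.1 Roadmap

The construction has two steps.

1. **The PQR algorithm tracks all prefixes of a stream of length $W$.** Section 3.2 presents and analyzes this algorithm, whose name stands for *Private Quantized Reporting*.
2. **Restarting PQR tracks a sliding window across all streams.** Section 3.3 expresses each window through three prefixes and sums over the sources.

Throughout, we set
$$m:=\left\lceil\frac{10}{\lambda}\right\rceil\le\frac{11}{\lambda},\qquad B:=\frac Wm,\qquad \eta:=\frac{\epsilon}{4m}.$$
The number $B$ need not be an integer, and may be smaller than 1.

### 3.2 Private Quantized Reporting

Consider a source that reads a stream of length $W$ and sends items as messages. For $0\le s\le W$, define its error on item $x$ after $s$ steps by
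$$E_s(x):=\#\{\text{arrivals of }x\text{ in steps }1,\dots,s\}-B\cdot\#\{\text{messages }x\text{ in steps }1,\dots,s\}.$$

**Lemma 1 (Private Quantized Reporting).** *Let $\epsilon>0$, $0<\lambda<1$ and $W\in\mathbb N$. On streams of length $W$, Algorithm 1 has the following properties.*

1. *Privacy: it is $\epsilon$-differentially private.*
2. *Utility: with probability at least $1-2mn\,e^{-\eta B}$, we have $0\le E_s(x)\le 5B$ for all $s$ and $x$.*
3. *Resources: it sends at most $m$ items, uses $O(m)$ words of memory, takes $O(m\log m)$ operations in each step, and samples $O(m)$ random variables in total.*

**Scheme Description.** The algorithm keeps a table $f\in\mathbb R^{\mathcal U}$ of non-negative counters. Let $\tau(f)$ be the $m$-th largest entry of $f$, counted with multiplicity, and put $\tau(f):=0$ if $n<m$. The *checkpoints* are the steps in the set $\{\lceil jB\rceil:j\in[m]\}$. We add a stop symbol $\bot\notin\mathcal U$ and define *scores* by
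$$q_f(x):=f(x)\quad(x\in\mathcal U),\qquad q_f(\bot):=2B.$$

```
Input: a stream σ of length W.
1  f ← 0
2  for s ← 1 to W do
3      f(σ(s)) ← f(σ(s)) + 1
4      f ← (f − τ(f))⁺                            // Misra–Gries step
5      if s is a checkpoint then
6          while fewer than m items have been sent since Line 1 do
7              draw z ∈ U ∪ {⊥} with probability ∝ exp(η·q_f(z))
8              if z = ⊥ then leave the while loop
9              send z;  f(z) ← (f(z) − B)⁺
```
**Algorithm 1:** $\mathsf{PQR}(\epsilon,\lambda)$

Every run makes at most $2m$ draws, since at most $m$ draws return an item and at most one per checkpoint returns $\bot$. The rest of this subsection proves Lemma 1.

**Privacy Guarantee.** Call $f,g\in\mathbb R^{\mathcal U}$ *close* if some interval $[a,a+2]$ contains $0$ and all the differences $f(x)-g(x)$.

**Claim 1.** *If $f$ and $g$ are close, then so are*

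- *(a) $f+v$ and $g+v$, for any $v\in\mathbb R^{\mathcal U}$;*
- *(b) $f^+$ and $g^+$;*
- *(c) $f-\tau(f)$ and $g-\tau(g)$.*

*Proof.* Let $I=[a,a+2]$ witness closeness. The same interval works for (a). It also works for (b), because $f(x)^+-g(x)^+$ lies between $0$ and $f(x)-g(x)$.

For (c), take $m$-th largest entries in $g+a\le f\le g+a+2$. This shows that $c:=\tau(f)-\tau(g)$ lies in $I$. (If $n<m$, then $c=0\in I$.) Hence $I-c$ contains $0$ and all the new differences. □

The control flow of Algorithm 1 depends on the stream only through the outcomes of the draws. So the possible outcome sequences are the same for all streams, and each sequence determines the transcript, including its timing. Fix one such sequence, and run the algorithm with these outcomes on two adjacent streams, with tables $f$ and $g$.

The tables agree until the step at which the streams differ. After Line 3 of that step, their differences lie in $[-1,1]$, so they are close. Every later update is composed of the operations in Claim 1, so they remain close.

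At each draw there is therefore an $a$ with $a\le q_f-q_g\le a+2$ on $\mathcal U\cup\{\bot\}$, the difference at $\bot$ being $0$. For the outcome $z$ of that draw,
$$\frac{e^{\eta q_f(z)}}{\sum_y e^{\eta q_f(y)}}\le\frac{e^{\eta(a+2)}\,e^{\eta q_g(z)}}{e^{\eta a}\sum_y e^{\eta q_g(y)}}=e^{2\eta}\,\frac{e^{\eta q_g(z)}}{\sum_y e^{\eta q_g(y)}}.$$
Multiplying over at most $2m$ draws, the two probabilities of the sequence have ratio at most $e^{4m\eta}=e^\epsilon$. Summing over sequences proves Property 1.

**Utility.** Call a draw *good* if its outcome has score greater than $\max q_f-B$. Given the past, at most $n$ outcomes are not good, and each has probability at most $e^{-\eta B}$. Hence all draws are good with probability at least $1-2mn\,e^{-\eta B}$. Assume that they are.

Since $\max q_f\ge 2B$, an item is sent only when its counter exceeds $B$. So Line 9 removes exactly $B$ and leaves that counter positive. Consequently
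$$E_s(x)=d_s(x)+f_s(x)\ge0,$$
where $d_s(x)$ is the total removed from the counter of $x$ by Line 4 in the first $s$ steps, and $f_s$ is the table after step $s$. We bound both terms using the fact that at most $W$ is ever added to the table.

*We have $d_s(x)\le B$.* Line 4 removes at most $\tau(f)$ from the counter of $x$, and at least $m\,\tau(f)$ from the whole table. Thus $m\,d_s(x)\le W$.

*We have $f_s(x)\le4B$.* An $m$-th message would bring the total removed by Line 9 to $mB=W$ while leaving a positive counter, which is impossible. So the quota in Line 6 is never reached, and every checkpoint ends with a draw of $\bot$. That draw is good, so all counters are then below $3B$. Now $s_0:=\lceil\lfloor s/B\rfloor B\rceil$ is either $0$ or a checkpoint, and $0\le s-s_0<B$. Hence $f_s(x)\le f_{s_0}(x)+B\le4B$.

This proves Property 2.

**Running Time and Memory Usage.** Line 6 enforces the bound on messages. Line 4 leaves fewer than $m$ non-zero counters, so there are never more than $m$. We keep them in an array sorted by item. They are multiples of $1/m$ and can be stored as integers.

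The value $\tau(f)$ is the smallest non-zero counter if there are $m$ of them, and is $0$ otherwise. So Lines 3 and 4 take $O(m)$ operations. A tree of partial sums, described in Appendix A, needs $O(m)$ words and $O(m)$ set-up operations at a checkpoint. It performs each of the at most $2m$ iterations of Lines 7–9 with $O(\log m)$ operations and at most two random samples. This proves Property 3, and with it Lemma 1. □

### 3.3 Monitoring a Sliding Window Across Distributed Streams

**Theorem 1.** *Let $\epsilon>0$, $0<\lambda<1$ and $k,W\in\mathbb N$. In the model of Section 2, there is a protocol with the following properties.*

1. *Privacy: the entire transcript of each source is $\epsilon$-differentially private.*
2. *Utility: let $L\in\mathbb N$ and $0<\delta<1$, and suppose that*
$$W\ge\frac{484}{\lambda^2\epsilon}\,\ln\left(66\cdot\frac{L+W}{\lambda W}\cdot\frac{kn}{\delta}\right).\tag{1}$$
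*Then for every $T\ge W$, with probability at least $1-\delta$, the aggregator has a $\lambda$-approximate count for every item at every time in $[T+1,T+L]$.*
3. *Resources: each source uses $O(\frac1\lambda)$ words of memory. In each step it performs $O(\frac1\lambda\log\frac1\lambda)$ operations and samples $O(\frac1\lambda)$ random variables.*
4. *Communication: in any $L$ consecutive steps, the sources send $O(\frac k\lambda\lceil\frac LW\rceil)$ words in total.*

Condition (1) follows from the hypothesis $W\ge\Theta(\frac{\Lambda}{\lambda^2\epsilon}\log^2\frac1\lambda)$ of [7, Theorem 1], and each conclusion is at least as strong as the one there. So Theorem 1 implies that result in full.

**Protocol for Each Data Source.** Call $[(j-1)W+1,jW]$ the $j$-th *epoch*. In every epoch, the source runs a new instance of $\mathsf{PQR}(\epsilon,\lambda)$ with fresh randomness.

**Algorithm for the Aggregator.** The estimate $\mathcal A(t,x)$ is $B$ times the number of messages $x$ received during $[t-W+1,t]$.

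*Proof of Theorem 1.* Adjacent streams differ in only one epoch, and the runs in different epochs are independent. So privacy follows from Lemma 1, as do the resource bounds. Any $L$ consecutive steps meet at most $\lceil L/W\rceil+1$ epochs, and at most $km$ items are sent per epoch. This gives the communication bound.

For utility, the windows in question lie in $[T-W+2,T+L]$. This interval meets at most $\lceil L/W\rceil+2\le3(L+W)/W$ epochs. We have $m\le 11/\lambda$ and $\eta B=\epsilon W/(4m^2)\ge\lambda^2\epsilon W/484$. By (1), the probability that the error bound of Lemma 1 fails for some source in one of these epochs is at most
$$k\cdot\frac{3(L+W)}{W}\cdot2mn\,e^{-\eta B}\le66\,kn\,\frac{L+W}{\lambda W}\,e^{-\lambda^2\epsilon W/484}\le\delta.$$

Suppose there is no failure. Fix a source and a time $t\in[T+1,T+L]$, and write $t=jW+s$ with $0\le s<W$. The window consists of epoch $j$ without its first $s$ steps, followed by the first $s$ steps of epoch $j+1$. Let $E$ and $E'$ denote the source's errors in these two epochs. Its contribution to $\mathsf{count}_x(\mathcal W_t)-\mathcal A(t,x)$ is
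$$E_W(x)-E_s(x)+E'_s(x)\in[-5B,\,10B].$$
Since $10B\le\lambda W$, summing over the $k$ sources gives error at most $\lambda kW$. □

## 4 Conclusion

We have derived the monitoring theorem of Chan, Li, Shi and Xu from one table of counters per source, with smaller memory, communication and window requirements. The simplification comes from releasing only the names of privately selected items. Coordinatewise stability of the table then suffices, and a fixed quota of reports controls both the privacy loss and the communication.

## A Drawing an Outcome in Time Independent of $n$

Split the weight of each item $x$ as $e^{\eta f(x)}=1+(e^{\eta f(x)}-1)$. The second part is non-negative, and vanishes when $f(x)=0$. On reaching the loop in Line 6 at a checkpoint, build a balanced binary tree with the following leaves:

- one leaf of weight $e^{\eta f(x)}-1$ for each $x$ with $f(x)>0$;
- one leaf of weight $e^{2\eta B}$ for $\bot$;
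- one leaf of weight $n$, which stands for a uniformly random item of $\mathcal U$.

Each internal node stores the total weight below it. There are at most $m+1$ leaves, so this takes $O(m)$ words and operations.

To draw an outcome, use one uniform real to descend to a leaf with probability proportional to its weight. If it is the last leaf listed, use a second sample to choose the item. Then each item $x$ has total weight $e^{\eta f(x)}$ and $\bot$ has weight $e^{2\eta B}$, exactly as Line 7 requires.

Line 9 changes at most one counter and never makes a zero counter positive. We find that counter by binary search, and update its leaf and the leaf's ancestors. The draw and the update together take $O(\log m)$ operations. When the loop ends, we discard the tree and delete the zero counters from the array in $O(m)$ operations.
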